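# PARTIAL REGULARITY OF AVERAGE DISTANCE MINIMIZERS AND THE SHARP DIMENSION OF THEIR SINGULAR SET IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study connected sets of prescribed length in $\mathbb R^n$, $n\ge2$, which minimize the average distance to a population with compactly supported density $f\ge0$. If $f$ is bounded and almost everywhere continuous, we prove that every minimizer is a $C^{1,1}$ curve outside a closed set of zero length. For merely bounded $f$, corners may be dense. If $n=2$ and $f$ has Hölder smoothness $\beta\in(0,2]$ on a closed convex domain and vanishes outside it, the singular set has Hausdorff dimension at most $1/(1+\beta)$. In particular, the dimension is at most $1/3$ for the uniform density on any convex planar domain. Among nonnegative densities all these bounds are attained, and $1/3$ is attained even by a $C^\infty$ density on a suitable convex domain.

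**Contents.** 1. Introduction. 2. Preliminaries on optimal sets. 3. Auxiliary constructions. 4. A second order condition. 5. Regularity. 6. Singular points in the plane. 7. Examples.

## 1. Introduction

Consider a city occupying a bounded open convex set $\Omega\subset\mathbb R^n$, $n\ge2$. Its population has a bounded Borel density $f\ge0$, which vanishes outside $\bar\Omega$ and has positive integral. Given a budget $\alpha>0$, one looks for the network which is on average closest to the inhabitants:

$$
\min\Big\{F(\Sigma):=\int \operatorname{dist}(x,\Sigma)f(x)\,dx\ :\ \Sigma\subset\bar\Omega\text{ closed and connected},\ \mathcal H^1(\Sigma)\le\alpha\Big\}.\tag{1}
$$

This is the one-measure case of the Monge–Kantorovich problem with a free Dirichlet region, introduced by Buttazzo, Oudet and Stepanov [3]. Buttazzo and Stepanov [4] proved that planar solutions are finite trees, and O'Brien [11] recently did so in every dimension. In the last section of [4] the authors express the expectation that the branches of these trees are quite regular, but they obtain only Ahlfors regularity.

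Later work showed that the tangent of a branch has bounded variation [8, 10, 13]. Santambrogio and Tilli [12] obtained planar $C^{1,1}$ estimates near points whose transport rays are sufficiently short. On the other hand, Slepčev [13] found a minimizer with a corner, and Lu [9] found one whose set of corners is not closed. These results leave open whether a minimizer, even for a smooth density, is of class $C^1$ near most of its points.

Call $y\in\Sigma$ *regular* if it has a neighbourhood in which $\Sigma$ is an embedded $C^{1,1}$ curve without boundary. The remaining points form the closed set $\operatorname{Sing}\Sigma$. Write $\mathcal C^\beta:=C^{0,\beta}$ for $0<\beta\le1$ and $\mathcal C^\beta:=C^{1,\beta-1}$ for $1<\beta\le2$. We prove the following.

* If $f$ is continuous almost everywhere, then every minimizer satisfies $\mathcal H^1(\operatorname{Sing}\Sigma)=0$, in every dimension (theorem 5.1). This covers the uniform density on any bounded open set with negligible boundary.
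* If $n=2$ and $f|_{\bar\Omega}\in\mathcal C^\beta$, then $\dim_{\mathcal H}\operatorname{Sing}\Sigma\le1/(1+\beta)$ (theorem 6.1).
* Planar examples show that these statements are sharp (theorem 7.1). A bounded density may give $\operatorname{Sing}\Sigma=\Sigma$, and a continuous one may give a singular set of dimension one. Each value $1/(1+\beta)$ occurs, and further smoothness of $f|_{\bar\Omega}$ does not lower the value $1/3$.

The class $C^{1,1}$ in the first statement cannot be improved either. By Tilli's theorem [14], extended to $\mathbb R^n$ in [1], a simple $C^{1,1}$ arc is optimal for the uniform density on each of its thin tubular neighbourhoods. By superposition it is also optimal for a Lipschitz density.

The proofs compare the Lagrange multiplier $\lambda$ of the length constraint with a moment of the population served by a single point of $\Sigma$. A refinement of the criterion of [12] shows that, at a singular point, the part of this population lying in some half-space already has moment at least $\lambda$. A second order argument shows that the whole moment is at most $\lambda$, with countably many exceptions. Thus a typical singular point serves only one side of the curve, and this forces the curve to turn quickly.

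For smooth curves and quadratic cost, such a moment appears in the second variation computed by Duchamp and Stuetzle [5]. Here no smoothness is available, and we vary the tree by translating one of its two parts against the other. The examples come from a weighted form of Cauchy's perimeter formula. The unweighted formula is used in [1] for the maximal distance problem, where a minimizer with infinitely many corners is also constructed.

Our results have three limitations. We do not estimate the dimension of the singular set for $n\ge3$. The densities in our examples vanish on part of $\Omega$, so we do not claim that $1/3$ is attained by a uniform density. Finally, for the problem with two measures, lemma 4.1 of [4] shows that an optimal set solves (1) for the measure of those who use the network. Our theorems apply whenever that measure has a density satisfying their hypotheses, but we do not derive this from continuity of the two original densities.

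## 2. Preliminaries on optimal sets

Until section 7, $\Sigma$ is a fixed solution of (1). Competitors may leave $\bar\Omega$, since projection onto $\bar\Omega$ increases neither the length nor $F$. Let $d:=\operatorname{dist}(\cdot,\Sigma)$, and let $k(x)$ be a Borel selection of a point of $\Sigma$ nearest to $x$. We write $\nabla d:=(x-k(x))/d(x)$ off $\Sigma$, and $t_\pm:=\max(\pm t,0)$.

We use the following known facts. Existence and (i) are theorems 3.1 and 5.1 of [4]. Assertions (ii) and (iii) are theorems 6.1, 7.1 and 8.1 of [4] when $n=2$, and theorems 1.6 and 1.7 of [11] in general.

**Proposition 2.1.** *Problem (1) has a solution, and every solution has the following properties.*

(i) *$\mathcal H^1(\Sigma)=\alpha$.*

(ii) *$\Sigma$ contains no closed curve and is a finite union of arcs, called edges, which meet only at their ends.*

(iii) *There is $y\in\Sigma$ with $\int_{k^{-1}(y)}f>0$.*

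Two elementary estimates will be needed. First,

$$
(x'-x)\cdot(k(x')-k(x))\ge0\qquad\text{for all }x,x'.\tag{2}
$$

Second, if $|p(x)|\le h<1/2$ on a fixed bounded set $A$, then

$$
\int_A\big(|x-k(x)+p(x)|+|x-k(x)-p(x)|-2d(x)\big)\,dx\le Ch^2|\log h|.\tag{3}
$$

Indeed, the integrand is at most $\min(2h,h^2/d)$, and $|A\cap\{d<t\}|\le Ct$.

Edges are parametrized by arclength, $s\mapsto\gamma(s)$, and $\tau:=\gamma'$. We recall the Euler equation (compare [2, 12]) in the form that we need.

**Proposition 2.2.** *The number $\lambda:=\alpha^{-1}\int k\cdot\nabla d\,f$ is positive, and*

$$
F((1-t)\Sigma)\le F(\Sigma)+\lambda\alpha t+o(t)\qquad\text{as }t\to0^+.\tag{4}
$$

*On every edge $\tau$ has bounded variation, and for every Borel set $I$ of interior parameters*

$$
\lambda D\tau(I)=-\int_{k^{-1}(\gamma(I))}\nabla d\,f.\tag{5}
$$

PROOF: For a bounded field $Y$ on $\Sigma$, the average distance to $(\mathrm{id}+tY)(\Sigma)$ is at most

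$$
\int|x-k-tY(k)|\,f=F(\Sigma)-t\int Y(k)\cdot\nabla d\,f+o(t).
$$

This gives (4), and then $\lambda\ge0$ by optimality.

Let $X$ be continuous on $\Sigma$ and Lipschitz in arclength on each edge. Put $Y(q):=X(q)-cq$, where $c:=\alpha^{-1}\int_\Sigma\tau\cdot X'$. The deformed set has length at most $\alpha+O(t^2)$, so it becomes admissible after a dilation of ratio $1-O(t^2)$. Using both signs of $t$, we get

$$
\int X(k)\cdot\nabla d\,f=\lambda\int_\Sigma\tau\cdot X'.
$$

If $\lambda=0$, the vector measure $k_\#(\nabla d\,f)$ vanishes. But for $y$ as in proposition 2.1(iii), the convex set $\{x:|x-y|=d(x)\}$ has $y$ on its boundary, because $y$ is not isolated in $\Sigma$. This set therefore lies in a half-space bounded by a hyperplane through $y$, and $\int_{k^{-1}(y)}\nabla d\,f\ne0$. Hence $\lambda>0$, and (5) follows by taking $X$ supported inside an edge. □

An interior point of an edge is a *corner* if $\tau$ jumps there, and is *ordinary* otherwise. All but countably many points of $\Sigma$ are ordinary. Near an ordinary point, $\Sigma$ is a graph of small slope over its tangent line. If $k(x)=\gamma(s)$ is interior to an edge, then

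$$
(x-\gamma(s))\cdot\tau(s+)\le0\le(x-\gamma(s))\cdot\tau(s-).\tag{6}
$$

## 3. Auxiliary constructions

For an ordinary point $y$ define its *slice*

$$
K_y:=\{z:\ |z|\le\operatorname{diam}\Omega,\quad 2z\cdot(q-y)\le|q-y|^2\ \text{ for all }q\in\Sigma\}.
$$

The inequalities involving $q$ say that $y$ is a nearest point to $y+z$. The slice is a compact convex subset of the hyperplane $\tau(y)^\perp$ and contains $0$. Let $\mu_y$ be the measure $f(y+z)\,d\mathcal H^{n-1}(z)$ on $K_y$. For a unit vector $e$ put

$$
M_y(e):=\int\frac{(z\cdot e)^2}{|z|}\,d\mu_y,\qquad
M_y^-(e):=\int\frac{(z\cdot e)_-^2}{|z|}\,d\mu_y,\qquad
m_y^-(e):=\int\frac{(z\cdot e)_-}{|z|}\,d\mu_y,
$$

and let $\Lambda(y):=\max_{|e|=1}M_y^-(e)$.

**Definition 3.1.** *An ordinary point $y$ is called tame if $f$ is continuous at $\mathcal H^{n-1}$-almost every point of $y+K_y$.*

The next lemma is a standard estimate for nearest points (compare [6, 4.8]).

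**Lemma 3.1.** *Let $0<\sigma<1$, $z\in(1-\sigma)K_y$ and $x=y+z+\xi$. Then*

$$
|k(x)-y|\le2|\xi|/\sigma,\qquad |x-y|^2-|\xi|^2/\sigma\le d(x)^2\le|x-y|^2.
$$

PROOF: For $q=k(x)$ we have

$$
0\ge|x-q|^2-|x-y|^2\ge\sigma|q-y|^2-2|\xi||q-y|.
$$

Both assertions follow. □

**Lemma 3.2.** *If $f$ is continuous almost everywhere, then $\mathcal H^1$-almost every point of $\Sigma$ is tame. If $f|_{\bar\Omega}$ is continuous, then every ordinary point is tame.*

PROOF: By lemma 3.1, $k$ is Lipschitz on $X_\sigma:=\bigcup_y\big(y+(1-\sigma)K_y\big)$. Let $N$ be the discontinuity set of $f$. Eilenberg's inequality [7, 2.10.25] gives

$$
\int^*_\Sigma\mathcal H^{n-1}\big(N\cap X_\sigma\cap k^{-1}(y)\big)\,d\mathcal H^1(y)\le C_\sigma|N|=0.
$$

Letting $\sigma\to0$ along a sequence proves the first assertion.

For the second, note that $\Sigma$ has points on both sides of the normal hyperplane at an ordinary point. This hyperplane therefore does not support $\Omega$, and it meets $\partial\Omega$ in an $\mathcal H^{n-1}$-negligible set. □

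We now bound the right-hand side of (5) from above.

**Lemma 3.3.** *Let $y=\gamma(0)$ be tame and $\eta>0$. There is a neighbourhood $U$ of $0$ such that, for every compact interval $I\subset U$ and every unit vector $e$,*

$$
\int_{k^{-1}(\gamma(I))}(\nabla d\cdot e)_-\,f\le\big(m_y^-(e)+\eta\big)|I|+\Big(\sqrt{M_y^-(e)\Lambda(y)}+\eta\Big)|D\tau|(I).
$$

PROOF: Take $y=0$ and $\tau(0)=e_1$, and write $x=(a,z)\in\mathbb R\times\mathbb R^{n-1}$. Here $o(1)$ refers to shrinking $U$. By compactness, the points $x\in\bar\Omega$ with $k(x)\in\gamma(U)$ lie within $o(1)$ of $K_y$. In particular $x-k(x)=z+o(1)$. Since $y$ is tame, at these points

$$
(\nabla d\cdot e)_-\,f\le\frac{(z\cdot e)_-}{|z|}f(0,z)1_{K_y}(z)+\omega_U(z).\tag{7}
$$

The errors $\omega_U$ do not depend on $e$, are uniformly bounded, are supported in a fixed ball, and tend to zero almost everywhere.

Let $x=(a,z)$ and $x'=(a',z)$ be two such points, with $a<a'$, $k(x)=\gamma(s)$, $k(x')=\gamma(s')$ and $s,s'\in I$. By (2), $s\le s'$. Combining the inequalities (6) for the two points gives

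$$
(a'-a)\,\tau(s'+)\cdot e_1\le|I|-(x-\gamma(s))\cdot\big(\tau(s'+)-\tau(s-)\big).\tag{8}
$$

Write $D\tau=v|D\tau|$ with $|v|=1$. By (8), the line $\mathbb R\times\{z\}$ meets $\bar\Omega\cap k^{-1}(\gamma(I))$ in a set of diameter at most

$$
(1+o(1))|I|+\int_I(z\cdot v)_-\,d|D\tau|+o(1)|D\tau|(I).
$$

Multiply this by the right-hand side of (7) and integrate in $z$. The lemma follows from the Cauchy–Schwarz inequality

$$
\int\frac{(z\cdot e)_-(z\cdot v)_-}{|z|}\,d\mu_y\le\sqrt{M_y^-(e)\Lambda(y)}.\qquad\square
$$

## 4. A second order condition

**Theorem 4.1.** *For all but countably many tame points $y$,*

$$
M_y(e)\le\lambda\qquad\text{for every unit vector }e.\tag{9}
$$

PROOF: Give the slices the Hausdorff metric. The pairs $(y,K_y)$ then form a separable metric space, which has at most countably many isolated points. So it suffices to consider a tame point $y$ for which there are ordinary points $y_j\ne y$ with $y_j\to y$ and $K_{y_j}\to K_y$.

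We may suppose that $y=0$, that $e\perp\tau(y)$, and that $K_y$ has interior points in $\tau(y)^\perp$. We may also suppose that all the $y_j$ follow $y$ on its edge. Fix a compact subset $Z$ of the interior of $K_y$ with $0\notin Z$. We write $y':=y_j$ and $r:=|y'|$, and $o(\cdot)$ refers to $j\to\infty$.

*Step 1. Coordinates.* Choose orthonormal coordinates $x=(a,z)$, depending on $j$, in which $y'=re_1$. We choose them to converge to coordinates in which $\tau(y)^\perp=\{a=0\}$, and regard $Z$ and $e$ as fixed in $\mathbb R^{n-1}$.

The slices are convex and converge. Hence there is $\sigma>0$ such that, for large $j$ and every $z\in Z$, the line $\mathbb R\times\{z\}$ meets $y+(1-\sigma)K_y$ at a point $(a_0,z)$ and meets $y'+(1-\sigma)K_{y'}$ at a point $(a_1,z)$. Both $a_0$ and $a_1$ are $o(1)$, uniformly in $z$. By (2), $a_0\le a_1$.

Let $\Gamma$ be the arc from $y$ to $y'$. Removing its interior splits $\Sigma$ into two trees $\Sigma^0\ni y$ and $\Sigma^1\ni y'$. Fix a small $\eta>0$, independent of $j$, and put $B:=(-\eta,\eta)\times Z$. By lemma 3.1, $k(B)$ lies in the part of $\Sigma$ which is a graph near $y$. Thus (2) shows that, on $B$, the point $k(a,z)$ belongs to $\Sigma^0$ if $a\le a_0$, to $\Gamma$ if $a_0\le a\le a_1$, and to $\Sigma^1$ if $a\ge a_1$.

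*Step 2. The competitors.* Define $w$ on $\Sigma$ by $w=0$ on $\Sigma^0$, $w(q)=q\cdot e_1$ on $\Gamma$, and $w=r$ on $\Sigma^1$. Let $p:=e+\delta e_1$, where $\delta=o(1)$ is chosen so that

$$
\int_\Gamma(\tau\cdot e_1)(\tau\cdot p)\,d\mathcal H^1=0.
$$

For $\varepsilon=\pm r^2$ put

$$
\Sigma_\varepsilon:=\{q+\varepsilon w(q)p:q\in\Sigma\},\qquad d_\varepsilon:=\operatorname{dist}(\cdot,\Sigma_\varepsilon).
$$

Brackets $\langle\cdot\rangle$ will denote the mean over the two values of $\varepsilon$.

Both sets are connected. By the choice of $\delta$, their lengths are at most $\alpha+\varepsilon^2|p|^2\mathcal H^1(\Gamma)/2$. So there is one number $t=(1+o(1))\varepsilon^2r/(2\alpha)$ for which both sets $(1-t)\Sigma_\varepsilon$ are admissible.

With $f_t(x):=(1-t)^{n+1}f((1-t)x)$, a change of variables gives

$$
F((1-t)\Sigma_\varepsilon)-F((1-t)\Sigma)=\int(d_\varepsilon-d)f_t.
$$

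Optimality and (4) therefore imply

$$
0\le\frac\lambda2\varepsilon^2r+\int\langle d_\varepsilon-d\rangle f_t+o(\varepsilon^2r).\tag{10}
$$

*Step 3. An estimate on each line.* Fix $z\in Z$ and put $b:=z\cdot e$. We claim that, uniformly in $z$,

$$
\int_{-\eta}^\eta\langle d_\varepsilon^2-d^2\rangle(a,z)\,da\le-\varepsilon^2rb^2+o(\varepsilon^2r).\tag{11}
$$

Note that $|\varepsilon|^3$ and $\varepsilon^2r^2$ are both $o(\varepsilon^2r)$. Write $D(a):=d(a,z)^2$. By lemma 3.1, when $a-a_0=O(\varepsilon)$ we have $D(a)=|x-y|^2+O(\varepsilon^2)$. When $a-a_1=O(\varepsilon)$ we have $D(a)=|x-y'|^2+O(\varepsilon^2)$ and $k(x)=y'+O(\varepsilon)$. We split the integral of $d_\varepsilon^2$ at $a_0-\varepsilon b$ and $a_1-\varepsilon b$.

On the left, compare with $k(x)$ if $a\le a_0$ and with $y$ otherwise. This gives

$$
\int_{-\eta}^{a_0-\varepsilon b}d_\varepsilon^2\le\int_{-\eta}^{a_0}D-\varepsilon bD(a_0)+\varepsilon^2b^2a_0+o(\varepsilon^2r).
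$$

In the middle, for $a\in[a_0,a_1]$ and $q=k(a,z)$, we use

$$
d_\varepsilon(a-\varepsilon b,z)\le\big|(a,z)-q-\varepsilon(be_1+w(q)p)\big|.
$$

Since $|be_1+w(q)p|^2=b^2+o(r)$, we obtain

$$
\Big\langle\int_{a_0-\varepsilon b}^{a_1-\varepsilon b}d_\varepsilon^2\Big\rangle\le\int_{a_0}^{a_1}D+\varepsilon^2b^2(a_1-a_0)+o(\varepsilon^2r).
$$

On the right, compare with $k(x)+\varepsilon rp$ if $a\ge a_1$ and with $y'+\varepsilon rp$ otherwise. Put $G(a):=(x-k(x))\cdot p$, so that $G=b+o(1)$ when $a-a_1=O(\varepsilon)$. Then

$$
\begin{aligned}
\int_{a_1-\varepsilon b}^\eta d_\varepsilon^2
&\le\int_{a_1-\varepsilon b}^\eta(D-2\varepsilon rG)+o(\varepsilon^2r)\\
&=\int_{a_1}^\eta(D-2\varepsilon rG)+\varepsilon bD(a_1)-\varepsilon^2b^2(a_1-r)-2\varepsilon^2rb^2+o(\varepsilon^2r).
\end{aligned}
$$

Taking means removes the terms linear in $\varepsilon$. The coefficients of $\varepsilon^2b^2$ add up to

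$$
a_0+(a_1-a_0)-(a_1-r)-2r=-r,
$$

which proves (11).

*Step 4. Conclusion.* Put

$$
c(z):=\frac{1-\eta}{2(|z|+\eta)}\inf_{B_{2\eta}(y+z)}f,
$$

where $z$ is viewed as a point of $\tau(y)^\perp$. For large $j$, the function $f_t-2cd\,1_B$ is nonnegative and uniformly bounded, with bounded support. Since $d_\varepsilon\le|x-k-\varepsilon w(k)p|$, estimate (3) gives

$$
\int\langle d_\varepsilon-d\rangle(f_t-2cd\,1_B)\le C\varepsilon^2r^2|\log r|=o(\varepsilon^2r).
$$

For the remaining part of $f_t$ use $2d(d_\varepsilon-d)\le d_\varepsilon^2-d^2$ and (11). Substitution in (10) yields

$$
\lambda\ge2\int_Zc(z)(z\cdot e)^2\,dz.
$$

Let $\eta\to0$, using that $y$ is tame, and then let $Z$ exhaust the interior of $K_y$ with the origin removed. This gives (9). □

## 5. Regularity

**Theorem 5.1.** *Let $n\ge2$, and let $f$ be bounded and continuous almost everywhere. Then every solution of (1) satisfies $\mathcal H^1(\operatorname{Sing}\Sigma)=0$.*

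The proof combines theorem 4.1 with the following criterion.

**Proposition 5.1.** *A tame point $y$ with $\Lambda(y)<\lambda$ is regular.*

PROOF: Choose $\lambda'\in(\Lambda(y),\lambda)$. By (5) and lemma 3.3, every compact interval $I$ near the parameter of $y$ satisfies

$$
\lambda|D\tau(I)|\le C|I|+\lambda'|D\tau|(I).
$$

Sum this over fine partitions whose division points are not corners. In the limit we get $(\lambda-\lambda')|D\tau|\le C\,ds$. So $\tau$ is Lipschitz near $y$. □

**Lemma 5.1.** *Let $y$ be a tame singular point satisfying (9). Then there is a unit vector $e\perp\tau(y)$ such that $M_y^-(e)=\lambda$, the measure $\mu_y$ is concentrated on $\{z\cdot e\le0\}$, and*

$$
\int\frac{(z\cdot e)(z\cdot\kappa)}{|z|}\,d\mu_y=\lambda\,e\cdot\kappa\qquad\text{for all }\kappa\in\mathbb R^n.\tag{12}
$$

PROOF: By proposition 5.1 there is $e$ with $\lambda\le M_y^-(e)\le M_y(e)\le\lambda$. Equality in the middle gives the concentration property. Moreover, $e$ maximizes the quadratic form $M_y$ on the unit sphere, so it is an eigenvector with eigenvalue $\lambda$. This is (12), and taking $\kappa=\tau(y)$ gives $e\perp\tau(y)$. □

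PROOF OF THEOREM 5.1: Almost every point of $\Sigma$ can be written as $y=\gamma(0)$ in such a way that

* $y$ is tame and satisfies (9);
* $\kappa:=\tau'(0)$ exists;
* $|D\tau|(I_\rho)=O(\rho)$, where $I_\rho:=[-\rho,\rho]$.

Suppose that such a point is singular, and take $e$ from lemma 5.1. Since $m_y^-(-e)=M_y^-(-e)=0$, lemma 3.3 gives

$$
\int_{k^{-1}(\gamma(I_\rho))}(\nabla d\cdot e)_+\,f=o(\rho).
$$

By (5), therefore,

$$
\lambda\,e\cdot\kappa=\lim_{\rho\to0}\frac1{2\rho}\int_{k^{-1}(\gamma(I_\rho))}(\nabla d\cdot e)_-\,f.\tag{13}
$$

Take $y=0$ and $\tau(0)=e_1$, and let $z\ne0$ be interior to $K_y$. By lemma 3.1, as $a\to0$ we have $k(a,z)=\gamma(s)$ with $s=O(a)$. Then (6) gives

$$
a=(1-z\cdot\kappa)s+o(s).
$$

The factor $1-z\cdot\kappa$ is positive, because the definition of the slice implies $z'\cdot\kappa\le1$ for all $z'\in K_y$. Consequently $k^{-1}(\gamma(I_\rho))$ contains all points $(a,z)$ with $|a|\le(1-z\cdot\kappa-o(1))\rho$. Applying Fatou's lemma in (13), and then (12), we obtain

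$$
\lambda\,e\cdot\kappa\ge\int\frac{(z\cdot e)_-}{|z|}(1-z\cdot\kappa)\,d\mu_y=m_y^-(e)+\lambda\,e\cdot\kappa.
$$

Hence $m_y^-(e)=0$, which contradicts $M_y^-(e)=\lambda>0$. □

## 6. Singular points in the plane

**Theorem 6.1.** *Let $n=2$, let $f|_{\bar\Omega}$ be continuous, and let $\Sigma$ solve (1).*

(i) *With countably many exceptions, each singular point has a neighbourhood in which $\Sigma$ is a strictly convex arc.*

(ii) *If $f|_{\bar\Omega}\in\mathcal C^\beta$ with $0<\beta\le2$, then $\operatorname{Sing}\Sigma$ has $\sigma$-finite $\mathcal H^{1/(1+\beta)}$ measure.*

*In particular, $\dim_{\mathcal H}\operatorname{Sing}\Sigma\le1/3$ for the uniform density on any bounded convex planar domain.*

PROOF: By lemma 3.2 and theorem 4.1, all but countably many points of $\Sigma$ are tame and satisfy (9). It is enough to work near one such singular point $y=\gamma(0)$, since countably many of the resulting neighbourhoods cover all of them.

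Choose coordinates in which $\tau(0)=e_1$ and the vector of lemma 5.1 is $e_2$. Write

$$
\tau=(\cos\vartheta,\sin\vartheta),\qquad N(\varphi):=(\sin\varphi,-\cos\varphi).
$$

Thus the population served by $y$ lies in the direction $N(0)=-e_2$.

*Step 1. The upper side is negligible.* Apply (5) and lemma 3.3 with $e=-e_2$. For any $\eta>0$ we get, as measures near $0$,

$$
-\lambda D(\sin\vartheta)\le\eta\,(ds+|D\tau|).
$$

Near $0$ we also have $|D\tau|\le2|D\sin\vartheta|$. Restricting to the negative part of $D\sin\vartheta$ shows that, for every $\delta>0$,

$$
D\vartheta\ge-\delta\,ds\tag{14}
$$

in some neighbourhood of $0$.

Now consider (8) for a point $x$ on the upper side, that is, with $\nabla d(x)\cdot e_2>0$. By (6), the direction of $x-\gamma(s)$ is close to $e_2$. The vector $\tau(s'+)-\tau(s-)$ is a multiple of a unit vector close to $e_2$, and by (14) the multiplier is at least $-\delta|I|$. So the right-hand side of (8) is at most $C|I|$. Together with (7) for $e=-e_2$, this gives

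$$
\int_{k^{-1}(\gamma(I))}(\nabla d\cdot e_2)_+\,f\le o(1)|I|\tag{15}
$$

as the neighbourhood containing $I$ shrinks.

*Step 2. The rays on the lower side.* Fix a small open interval $U\ni0$ on which (14) holds with $4\delta\operatorname{diam}\Omega<1$. Let $s\in U$ and $q=\gamma(s)$, and let $\varphi\in[\vartheta(s-),\vartheta(s+)]$. For $s'\in U$,

$$
(\gamma(s')-q)\cdot N(\varphi)=\int_s^{s'}\sin(\varphi-\vartheta)\le\delta|\gamma(s')-q|^2.
$$

Thus $q$ is the unique point of $\gamma(U)$ nearest to $q+tN(\varphi)$, for $0\le t\le\operatorname{diam}\Omega$. The part of this ray which lies in $\bar\Omega$ and is served by $q$ therefore has length

$$
T(q,\varphi):=\max\{t\ge0:q+tN(\varphi)\in C_q\},
$$

where

$$
C_q:=\{x\in\bar\Omega:\ |x-q|\le|x-q'|\ \text{ for all }q'\in\Sigma\setminus\gamma(U)\}.
$$

The set $C_q$ is convex. We use this formula for all $q\in\Sigma$ near $y$ and all $\varphi$ near $0$.

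We have $T(y,0)>0$, since $M_y^-(e_2)=\lambda$. Moreover, $T$ is Lipschitz near $(y,0)$. Indeed, the points $q'$ stay away from $y$, so their constraints

$$
\frac1t\ge\frac{2(q'-q)\cdot N(\varphi)}{|q'-q|^2}
$$

are uniformly Lipschitz in $(q,\varphi)$. The exit time from the convex set $\bar\Omega$ is also Lipschitz there, because the normal line at $y$ passes through $\Omega$.

Define the continuous functions

$$
P(q,\varphi):=\int_0^{T(q,\varphi)}f(q+tN(\varphi))\,dt,\qquad
Q(q,\varphi):=\int_0^{T(q,\varphi)}t\,f(q+tN(\varphi))\,dt.
$$

Note that $P(y,0)>0$.

Let $G(I)$ be the graph of $\vartheta$ over $I$, with its jumps filled by vertical segments. By (14) it is a Lipschitz curve, with parameter $u=s+\varphi$. The map $(u,t)\mapsto\gamma(s)+tN(\varphi)$ is injective for $0<t\le\operatorname{diam}\Omega$ and has Jacobian $ds/du+t\,d\varphi/du\ge0$. The area formula gives

$$
\int_{k^{-1}(\gamma(I))}(\nabla d\cdot e_2)_-\,f=\int_{G(I)}\cos\varphi\,(P\,ds+Q\,d\varphi).
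$$

Also $e_2\cdot D\tau(I)=\int_{G(I)}\cos\varphi\,d\varphi$. By (5) and (15), there are $c>0$ and an interval $U'\ni0$ such that

$$
\int_{G(I)}\cos\varphi\,(\lambda-Q)\,d\varphi\ge c|I|\qquad\text{for all compact intervals }I\subset U'.\tag{16}
$$

*Step 3. Proof of* (i). Differentiating (16) gives $(\lambda-Q)\vartheta'\cos\vartheta\ge c$ almost everywhere on $U'$. By theorem 4.1, $Q(\gamma(s),\vartheta(s))\le\lambda$ for almost every $s$. Hence $\vartheta'>0$ almost everywhere. The singular part of $D\vartheta$ is nonnegative by (14), so $\vartheta$ is strictly increasing on $U'$.

*Step 4. Proof of* (ii). For ordinary $q\to y$, the slice $K_q$ lies in a vanishing neighbourhood of $K_y$. So the moment of the upper ray of $q$ tends to zero. After shrinking $U'$, proposition 5.1 therefore gives

$$
Q(\gamma(s),\vartheta(s))\ge\lambda\qquad\text{if }s\in U'\text{ and }\gamma(s)\text{ is ordinary and singular}.\tag{17}
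$$

Take two such parameters $s_1<s_2$, and put

$$
q_1:=\gamma(s_1),\qquad\varphi_i:=\vartheta(s_i),\qquad r:=s_2-s_1,\qquad\theta:=\varphi_2-\varphi_1.
$$

We will show that $r\le C\theta^{1+\beta}$. Since $Q\ge0$, (16) already gives $r\le C\theta$.

Let $\beta':=\min(\beta,1)$. The function $Q$ is $\beta'$-Hölder in $q$. Hence (17) gives $Q(q_1,\varphi_i)\ge\lambda-Cr^{\beta'}$ for $i=1,2$.

The convex set $C_{q_1}$ contains the triangle with vertices $q_1$ and $q_1+T(q_1,\varphi_i)N(\varphi_i)$, $i=1,2$. For $\varphi\in[\varphi_1,\varphi_2]$, let $\tilde T(\varphi)$ be the length of the ray from $q_1$ in direction $N(\varphi)$ inside this triangle. Then $1/\tilde T(\varphi)=A\cdot N(\varphi)$ for some vector $A$. The vector $A$ is bounded independently of $s_1,s_2$, because $1/T$ is Lipschitz. Thus

$$
\tilde Q(\varphi):=\tilde T(\varphi)^2\int_0^1t\,f\big(q_1+t\tilde T(\varphi)N(\varphi)\big)\,dt
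$$

is uniformly bounded in $\mathcal C^\beta([\varphi_1,\varphi_2])$. It therefore differs from its affine interpolant by at most $C\theta^\beta$.

Now $\tilde Q\le Q(q_1,\cdot)$, with equality at $\varphi_1$ and $\varphi_2$. It follows that

$$
Q\ge\lambda-C(\theta^\beta+r^{\beta'})\qquad\text{on }G([s_1,s_2]).
$$

Substitution in (16) gives $r\le C\theta(\theta^\beta+r^{\beta'})$. If $\beta\le1$, use $r\le C\theta$ in the last term. If $\beta>1$, absorb that term on the left, taking $U'$ small. In both cases $r\le C\theta^{1+\beta}$.

So the ordinary singular points of $\gamma(U')$ are the image of a bounded set of angles under a map which is Hölder of exponent $1+\beta$. Their $\mathcal H^{1/(1+\beta)}$ measure is finite. Since there are only countably many corners, (ii) follows. □

## 7. Examples

**Theorem 7.1.** *Let $n=2$. Each of the following occurs for some bounded convex domain $\Omega$, density $f\ge0$, length $\alpha>0$ and solution $\Sigma$ of (1).*

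(i) *$f$ is bounded and the corners are dense in $\Sigma$.*

(ii) *$f\in C_c(\Omega)$ and $\dim_{\mathcal H}\operatorname{Sing}\Sigma=1$.*

(iii) *For any given $\beta\in(0,2]$, $f\in\mathcal C^\beta$ has compact support in $\Omega$ and $\dim_{\mathcal H}\operatorname{Sing}\Sigma=1/(1+\beta)$.*

(iv) *$f|_{\bar\Omega}\in C^\infty(\bar\Omega)$ and $\dim_{\mathcal H}\operatorname{Sing}\Sigma=1/3$.*

All the examples are convex arcs. Put $J:=[-1/10,1/10]$ and $J_0:=[-1/20,1/20]$, and keep the notation $N(\varphi)$. Fix a smooth $2\pi$-periodic function $\nu\ge0$ with

$$
\nu(\varphi)+\nu(\varphi+\pi)=1,\qquad\nu=1\text{ on }J,\qquad\int_{-\pi}^\pi N\nu\,d\varphi=0.
$$

For instance, take $\nu=(1+g)/2$, where $g$ is smooth, even and $\pi$-antiperiodic, with $|g|\le1$, $g=1$ on $J$ and $\int_{-\pi/2}^{\pi/2}g\cos\varphi\,d\varphi=0$. For every unit vector $v$ we then have

$$
\int_{-\pi}^\pi(v\cdot N)_+\,\nu\,d\varphi=\frac14\int_{-\pi}^\pi|v\cdot N|\,d\varphi=1.\tag{18}
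$$

Let $R\ge0$ be a bounded Borel function supported in $J_0$, with positive integral. It will be the radius of curvature of the arc. Put

$$
\Gamma(\varphi):=\int_0^\varphi R(\psi)(\cos\psi,\sin\psi)\,d\psi,\qquad\Sigma_R:=\Gamma(J_0),\qquad\Psi(\varphi,t):=\Gamma(\varphi)+tN(\varphi).
$$

For $|\varphi|<\pi-1/20$, the function $\psi\mapsto\Gamma(\psi)\cdot N(\varphi)$ has derivative $R(\psi)\sin(\varphi-\psi)$. It is therefore nondecreasing for $\psi\le\varphi$ and nonincreasing afterwards. In particular, for $t>0$ the point $\Gamma(\varphi)$ is the projection of $\Psi(\varphi,t)$ onto the convex hull of $\Sigma_R$. Thus $\Psi$ is injective on $\{|\varphi|<\pi-1/20,\ t>0\}$, which we take as its domain, and its Jacobian is $R+t$. Note that $\nu$ vanishes for $\pi-1/10\le|\varphi|\le\pi$.

**Lemma 7.1.** *Let $\Sigma_R\subset\bar\Omega$. Suppose that $f$ vanishes outside the image of $\Psi$ and that, for almost every $\varphi$,*

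$$
\int_0^\infty f(\Psi(\varphi,t))\,(R(\varphi)+t)\,dt=\nu(\varphi).\tag{19}
$$

*Then $\Sigma_R$ solves (1) with $\alpha=\mathcal H^1(\Sigma_R)$.*

PROOF: Let $S$ be a solution, and put $h_S(\varphi):=\max_{q\in S}q\cdot N(\varphi)$. Orient the finite tree $S$ away from one of its points $q_0$. Then

$$
h_S-q_0\cdot N\le\int_S(\tau\cdot N)_+\,d\mathcal H^1.
$$

By (18), $\int h_S\,\nu\le\alpha$. For $\Sigma_R$, oriented from its left end, the monotonicity noted above gives equality in the same computation. So $\int h_{\Sigma_R}\nu=\alpha$.

At $x=\Psi(\varphi,t)$ we have $\operatorname{dist}(x,S)\ge x\cdot N(\varphi)-h_S(\varphi)$, with equality when $S$ is replaced by $\Sigma_R$. By (19),

$$
F(S)-F(\Sigma_R)\ge\int(h_{\Sigma_R}-h_S)\,\nu\,d\varphi\ge0.\qquad\square
$$

PROOF OF THEOREM 7.1: For (i)–(iii), let $\Omega$ be a large disc. Choose $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$ and $\int\chi=1$, and define

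$$
f(\Psi(\varphi,t)):=\frac{\nu(\varphi)\chi(t)}{R(\varphi)+t},\tag{20}
$$

with $f=0$ elsewhere. This density is bounded and satisfies (19). If $R$ is continuous, or belongs to $\mathcal C^\beta$, then $\Psi$ is a diffeomorphism whose derivative has the same regularity. Hence $f$ has that regularity too.

*Step 1. Dense corners.* Take $R=1_E$, where $E\subset J_0$ is a Cantor set having positive measure in every neighbourhood of each of its points. Each gap of $E$ is sent by $\Gamma$ to a corner, and these corners are dense in $\Sigma_R$. This proves (i).

*Step 2. Singular sets of positive dimension.* Let $E\subset J_0$ be the symmetric Cantor set whose $2^{i-1}$ gaps of generation $i\ge1$ have length $g_i=c\,2^{-i}i^{-2}$. The constant $c$ is chosen so that $|E|=0$. Fix a smooth function $b$ on $\mathbb R$ which is positive on $(0,1)$ and zero elsewhere. On a gap $(a,a+g_i)$ put

$$
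R(\varphi):=H_i\,b\big((\varphi-a)/g_i\big),
$$

and let $R=0$ outside the gaps. With $H_i=1/i$, the function $R$ is continuous. With $H_i=g_i^\beta$, it belongs to $\mathcal C^\beta$.

On the image of a gap, $\Sigma_R$ is smooth and has curvature $1/R$. This curvature is unbounded near each point of $\Gamma(E)$, so $\operatorname{Sing}\Sigma_R=\Gamma(E)$. In the arclength parameter, $\Gamma(E)$ is a symmetric Cantor set. Its $2^j$ intervals of generation $j$ have length

$$
\ell_j=\Big(\int b\Big)\sum_{i>j}2^{i-j-1}g_iH_i,
$$

and its dimension is $\lim_j j\log2/|\log\ell_j|$. The first choice of $H_i$ gives $\ell_j=2^{-(1+o(1))j}$, and the second gives $\ell_j=2^{-(1+\beta+o(1))j}$. This proves (ii) and (iii).

*Step 3. A smooth density.* Let $R=\delta R_0$, where $R_0\in C^{1,1}$ is the function of Step 2 for $\beta=2$ and $\delta>0$ is small. We will move the roughness of the density to the boundary of the city.

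Choose now a smooth $\chi$ which vanishes for $t\le1$, is positive for $t>1$, and satisfies $\int_0^2\chi=1$. Let $f_\delta$ be the function defined by (20). It is smooth outside $\Psi(J_0\times[1,\infty))$. Let $\zeta$ be a smooth function of the angle between $x$ and $N(0)$, with values in $[0,1]$. We take $\zeta=1$ when this angle is at most $1/15$, and $\zeta=0$ when it is at least $1/12$. For small $\delta$ the function

$$
\tilde f(x):=\zeta(x)\frac{\chi(|x|)}{|x|}+(1-\zeta(x))f_\delta(x)
$$

is nonnegative and smooth on $\mathbb R^2$, and it vanishes outside the image of $\Psi$.

As $\delta\to0$, the function $\tilde f(\Psi)(R+t)$ converges to $\chi(t)$ in $C^{1,1}(J\times[0,3])$. For small $\delta$ it equals $\nu(\varphi)\chi(t)$ when $|\varphi|\ge1/11$. By the implicit function theorem, the equation

$$
\int_0^{T(\varphi)}\tilde f(\Psi(\varphi,t))\,(R(\varphi)+t)\,dt=\nu(\varphi)
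$$

has a solution $T$ which equals $2$ for $|\varphi|\ge1/11$ and tends to $2$ in $C^{1,1}$ as $\delta\to0$.

The curve $\varphi\mapsto\Psi(\varphi,T(\varphi))$, $|\varphi|\le\pi-1/10$, is thus $C^{1,1}$-close to an arc of the circle of radius $2$. For small $\delta$ it lies on the boundary of its convex hull. Let $\Omega$ be the interior of that hull. Then $\Sigma_R\subset\Omega$, and for these $\varphi$ the ray $\Psi(\varphi,\cdot)$ leaves $\bar\Omega$ exactly at $t=T(\varphi)$.

Hence $f:=\tilde f\,1_{\bar\Omega}$ satisfies (19). By lemma 7.1 the arc $\Sigma_R$ is optimal, and by Step 2 its singular set has dimension $1/3$. This proves (iv). □
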